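# Fixed points of means of nonexpansive semigroups and the meeting of two random walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T(\mu)$ be the average of a nonexpansive semigroup with respect to a countably supported probability $\mu$. We determine when, on every bounded closed convex subset of every Banach space, the fixed points of $T(\mu)$ are common fixed points. The index semigroup $S$ is assumed to lie in a group $G=S\cup S^{-1}$, and $T(e)$ need not be the identity. The optimal error bound is the value of a game in which two $\mu$-random walks must be brought together.

For aperiodic weights, $\sum_k\mu_kT^k$ has the same fixed points as $T$ for every nonexpansive $T$ if and only if $\int|1-\sum_k\mu_ke^{ik\theta}|^{-2}d\theta=\infty$. When $S=G$ and $\mu$ has finite generating support, the property holds if and only if $G$ is virtually $\mathbb Z^d$ with $d\le2$, or $G$ is virtually $\mathbb Z^3$ and $\mu$ has a drift. In particular, a fixed point of the average of three commuting bijective isometries is fixed by each of them. For four isometries this fails on a weakly compact convex subset of $L^1[0,1]$.

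**MSC:** 47H09; 47H10; 47H20; 60B15

**Keywords:** common fixed point; nonexpansive semigroup; mean; random walk; recurrence

## 1 Introduction

Throughout, $K$ is a nonempty bounded closed convex subset of a real Banach space, and $F(T)$ is the set of fixed points of a mapping $T$. A *nonexpansive semigroup* on $K$ is a family $\mathcal S=\{T(s):s\in S\}$ of 1-Lipschitz self-mappings with $T(st)=T(s)T(t)$. As in [6], no continuity in $s$ is imposed, and an identity $e\in S$ need not act as the identity mapping. A countably supported probability $\mu$ on $S$ defines the nonexpansive mapping

$$T(\mu)x=\sum_s\mu(s)T(s)x .$$

Averaging methods for computing a point of $F(\mathcal S)=\bigcap_sF(T(s))$ rest on the identity

$$F(T(\mu))=F(\mathcal S)\tag{1.1}$$

or on an approximate form of it.

In 1971, Kirk [17] proved in an arbitrary Banach space that a finite convex combination $\sum_k\mu_kT^k$ with $\mu_1>0$ has the same fixed points as the nonexpansive mapping $T$. In 1973, Bruck [4] obtained (1.1) for fully supported $\mu$ when the space is strictly convex and $F(\mathcal S)\ne\emptyset$.

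In 1981, Takahashi [23] treated invariant, finitely additive means in Hilbert space. Uniformly convex spaces were studied by Lau-Shioji-Takahashi [18]. In 2012, Cholamjiak [6] proved strong convergence in Hilbert space of an algorithm whose semigroup part is, in its simplest form,

$$x_{n+1}=\alpha_nf(x_n)+\beta x_n+(1-\beta-\alpha_n)T(\mu_n)x_n.\tag{1.2}$$

The step of that proof which concerns the semigroup is

$$\lim_{n\to\infty}\|x_n-T(t)x_n\|=0,\quad\forall t\in S.\tag{1.3}$$

It is derived from left regularity of $\{\mu_n\}$ and from results of Bruck [5] on uniformly convex spaces.

Less is known without strict convexity. Suzuki proved (1.1) for invariant means on commutative semigroups under compactness or Opial-type assumptions [19]. He also proved it for two incommensurable times of a strongly continuous one-parameter semigroup [22]. On the other hand, he showed [20] that Cesàro means can asymptotically fix a point outside $F(\mathcal S)$.

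For affine actions of abelian groups, (1.1) holds for every generating $\mu$ by the Choquet-Deny theorem [7]. The finitely generated groups to which that theorem extends are the virtually nilpotent ones [12].

Call $\mu$ *determining* if (1.1) holds for every $K$ in every Banach space and every nonexpansive semigroup on $K$ indexed by $S$. We characterize the determining measures when

$$S\text{ is a subsemigroup of a group }G\text{ and }G=S\cup S^{-1}.\tag{1.4}$$

This covers the iterates of one mapping, one-parameter semigroups, and all groups. It does not cover $\mathbb N^2$. The results are as follows.

- The optimal error bound associated with (1.1) is the value of a game played with two random walks. The measure $\mu$ is determining exactly when the walks can be made to meet with probability arbitrarily close to one (Theorem 3.1). This is also the exact condition for (1.2), with $\mu_n=\mu$, to yield (1.3) in all Banach spaces (Corollary 3.5).
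- Kirk's theorem has a necessary and sufficient form for infinite convex combinations (Theorem 3.3).
- The finitely supported determining measures on all groups can be listed (Theorem 3.4). Amenability is far from sufficient: $\mathbb Z^4$ and the Heisenberg group have none.

In our general counterexamples for groups, $T(e)$ is a retraction. When a homomorphism to $\mathbb Z$ is positive on the support of $\mu$, we also construct counterexamples consisting of bijective isometries in $L^1[0,1]$ (Theorem 3.2).

Several ideas are borrowed. The scheduling of two random walks was studied on finite graphs by Coppersmith-Tetali-Winkler [8]. Bravo-Cominetti [3] proved sharpness of bounds for Mann's iteration by realizing a recursively defined metric in a cube of $\ell^\infty$. The random variables in Theorem 3.2 form a voter model in the sense of Holley-Liggett [16]. The renewal dichotomy in Theorem 3.3, with its exponent $1/2$, appears for such a model in Hammond-Sheffield [14]. Our nonaffine isometries are a many-variable version of Schechtman's inversion of increasing functions in $L^1$ (see [2]).

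## 2 Preliminaries and lemmas

Assume (1.4), and let $\mu$ be a countably supported probability on $S$. Write $a\preceq b$ if $a^{-1}b\in S$. This relation on $G$ is transitive and left invariant, and any two elements are comparable. We call $\mu$ *generating* if its support generates $G$ as a group. It has a *drift* if some homomorphism $G\to\mathbb R$ has a finite nonzero $\mu$-mean.

Let $\varepsilon\ge0$. A bounded function $f$ is *$\varepsilon$-subharmonic at $a$* if

$$f(a)\le\varepsilon+\sum_s\mu(s)f(as).$$

An *$\varepsilon$-subsolution* is a bounded symmetric function $v\le1$ on $G\times G$ such that $v(a,a)\le0$ for all $a$, and $v(\cdot,b)$ is $\varepsilon$-subharmonic at every $a\preceq b$.

Define $d_\varepsilon^{(n)}(a,a)=0$. For $a\ne b$, put $d_\varepsilon^{(0)}(a,b)=1$ and

$$d_\varepsilon^{(n+1)}(a,b)=\min\Big\{1,\ \ \varepsilon+\sum_s\mu(s)d_\varepsilon^{(n)}(as,b),\ \ \varepsilon+\sum_s\mu(s)d_\varepsilon^{(n)}(a,bs)\Big\}.\tag{2.1}$$

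Here the second entry ("move $a$") is present only if $a\preceq b$, and the third ("move $b$") only if $b\preceq a$.

This recursion describes a game with two tokens placed at $a$ and $b$. A player may pay $\varepsilon$ to make an eligible token take a random step, and must pay 1 on stopping with the tokens apart. Then $d_\varepsilon^{(n)}$ is the least expected cost with at most $n$ moves. It decreases with $n$, and we denote its limit by $d_\varepsilon$. We say that $\mu$ has the *meeting property* if $d_0\equiv0$.

**Lemma 2.1** *The following hold:*

(i) *$d_\varepsilon$ is left invariant and is the largest $\varepsilon$-subsolution;*

(ii) *$d_\varepsilon\to d_0$ pointwise as $\varepsilon\to0$;*

(iii) *$d_\varepsilon$ is a pseudometric.*

*Proof* By induction, $d_\varepsilon^{(n)}$ is symmetric and left invariant, majorizes every $\varepsilon$-subsolution, and lies between $d_0^{(n)}$ and $d_0^{(n)}+n\varepsilon$. Passing to the limit in (2.1) shows that $d_\varepsilon$ is an $\varepsilon$-subsolution. This gives (i) and (ii).

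For (iii), we drop the subscript and prove by induction on $m+n$ that

$$d(a,c)\le d^{(m)}(a,b)+d^{(n)}(b,c)\quad\text{for all }a,b,c.\tag{2.2}$$

This is clear if two of the points coincide or if a term on the right equals 1. Otherwise $m,n\ge1$, and each term is attained in (2.1) by a move. If both moves are moves of $b$, average the inequality

$$d(a,c)\le d^{(m-1)}(a,bs)+d^{(n-1)}(bs,c)$$

over $s$. If the first is a move of $a$ and $a\preceq c$, then

$$d(a,c)\le\varepsilon+\sum_s\mu(s)d(as,c)\le\varepsilon+\sum_s\mu(s)d^{(m-1)}(as,b)+d^{(n)}(b,c),$$

which is (2.2). The case in which the second is a move of $c$ and $c\preceq a$ is symmetric.

These cases are exhaustive. Indeed, the pair of moves $(a,b)$ forces $a\preceq b\preceq c$, and the pair $(b,c)$ forces $c\preceq b\preceq a$. For the pair $(a,c)$, one of $a\preceq c$ and $c\preceq a$ holds. □

**Lemma 2.2** *If $g=\sum_{k\ge0}\mu^{*k}$ belongs to $\ell^2(G)$, then $\mu$ does not have the meeting property.*

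*Proof* The translates $g_a=g(a^{-1}\,\cdot)$ satisfy $g_a=\delta_a+\sum_s\mu(s)g_{as}$. Hence $v(a,b)=1-\langle g_a,g_b\rangle/\|g\|_2^2$ is a $0$-subsolution. It is positive somewhere, since $\sum_s\mu(s)v(s,e)=g(e)/\|g\|_2^2>0$. □

In Lemmas 2.3-2.5 we take $S=G$. If $G$ is finitely generated, $V(r)$ denotes the size of a word ball of radius $r$.

**Lemma 2.3** *Let $G$ be finitely generated with $V(r)\ge cr^m$, and let $\mu$ be generating. The meeting property fails if $m=5$. It also fails if $m=4$ and some homomorphism $\chi:G\to\mathbb R$ has nonzero mean and finite moments of all orders.*

*Proof* Choose a finite generating set $\Sigma\subset\operatorname{supp}\mu$. Let $f$ be a probability vector on $G$. Comparing $f$ with the average of its right translates over a ball, as in [9], gives

$$\|f\|_2\le r\max_{s\in\Sigma}\|f-f(\cdot\,s)\|_2+V(r)^{-1/2}.$$

Taking $r=\lceil C\|f\|_2^{-2/m}\rceil$ with $C$ large, we see that the maximum is at least $c'\|f\|_2^{1+2/m}$.

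Put $\lambda=(\delta_e+\mu)/2$ and $f_n=\lambda^{*n}$, so that $\sum_nf_n=2g$. Convexity and the parallelogram law give

$$\|f_{n+1}\|_2^2\le\|f_n\|_2^2-\frac14\sum_s\mu(s)\|f_n-f_n(\cdot\,s)\|_2^2\le\|f_n\|_2^2-c''\|f_n\|_2^{2+4/m}.$$

Thus $\|f_n\|_2=O(n^{-m/4})$. For $m=5$, Lemma 2.2 applies.

For $m=4$ we estimate $\sum_{i\le j}\langle f_i,f_j\rangle$. The terms with $j-i\le j^{2/3}$ contribute $\sum_jO(j^{2/3-2})<\infty$. For the others, take independent $\lambda$-walks $X,X'$ starting at $e$. Then

$$\langle f_i,f_j\rangle=\mathbb P(X_i=X_j')\le\mathbb P\big(\chi(X_j')-\chi(X_i)=0\big).$$

The last random variable has mean of modulus at least a constant times $j^{2/3}$, and its eighteenth central moment is $O(j^9)$. So the probability is $O(j^{-3})$, which is summable over $i\le j$. Again $g\in\ell^2(G)$. □

**Lemma 2.4** *Let $\mu$ be finitely supported and generating, and let $N$ be a normal subgroup of finite index. Let $\nu$ be the law of the first return to $N$ of the $\mu$-walk from $e$. Then:*

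(i) *$\nu$ generates $N$, and word length in $N$ has finite $\nu$-moments of all orders;*

(ii) *$\nu$ has a drift if and only if $\mu$ does;*

(iii) *$\nu$ has the meeting property if and only if $\mu$ does.*

*Proof* Write the walk as $X_k=s_1\cdots s_k$, and let $\tau\ge1$ be the return time. The walk on $G/N$ is irreducible with uniform stationary law. Hence $\tau$ has exponential tails, and each coset is visited once on average at times $0\le k<\tau$.

Choose a transversal $R\ni e$, let $\bar a\in R$ represent $a$, and put $\gamma(r,s)=rs\,(\overline{rs})^{-1}\in N$. Then

$$X_\tau=\gamma(\overline{X_0},s_1)\cdots\gamma(\overline{X_{\tau-1}},s_\tau).\tag{2.3}$$

(i) The moment assertion follows from (2.3). Let $P$ be the monoid generated by $\operatorname{supp}\mu$, let $H$ be the group generated by $\operatorname{supp}\nu$, and put $q=[G:N]$. Cutting words at their visits to $N$ shows that $P\cap N$ generates $H$. For $s\in P$ and $p\in P\cap N$, the elements $s^q$, $sps^{q-1}$ and $s^{q-1}ps$ lie in $P\cap N$. Therefore $H$ is normal and $G=PH$, whence $N=(P\cap N)H=H$.

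(ii) For a homomorphism $\chi:G\to\mathbb R$, Wald's identity gives $\nu(\chi)=\mu(\chi)\,\mathbb E\tau$. Conversely, let $\psi:N\to\mathbb R$ be a homomorphism. Its transfer $\chi(s)=\sum_{r\in R}\psi(\gamma(r,s))$ is a homomorphism on $G$, and (2.3) gives $\nu(\psi)=\mu(\chi)$.

(iii) Let $d_0^\mu$ and $d_0^\nu$ be the two pseudometrics. Let $a^*,b^*$ be the first points in $N$, time zero included, of independent walks from $a,b$. By optional stopping, the restriction of $d_0^\mu$ to $N\times N$ is a $0$-subsolution for $\nu$, and

$$d_0^\mu(a,b)\le\mathbb E\,d_0^\mu(a^*,b^*)\le w(a,b):=\mathbb E\,d_0^\nu(a^*,b^*).$$

So $d_0^\nu\equiv0$ implies $d_0^\mu\equiv0$.

Suppose that $d_0^\nu\not\equiv0$. Its supremum is 1, because dividing by the supremum gives another $0$-subsolution. Hence $\sup w=1$. Conditioning on the first step shows that $w$ is $0$-subharmonic for $\mu$ in each variable.

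The probability that two independent walks from $a$ enter $N$ at the same point is positive and depends only on $Na$. Thus $w(a,a)\le1-c$ for some $c\in(0,1)$ and all $a$. Then $w-(1-c)$ is a $0$-subsolution that is positive somewhere. □

Let $\mathbb H$ be the Heisenberg group, that is, $\mathbb R^3$ with the product

$$(x,y,t)(x',y',t')=\big(x+x',\,y+y',\,t+t'+2(xy'-yx')\big).$$

**Lemma 2.5** *Let $G$ be $\mathbb Z^3$, $\mathbb Z^4$, or a lattice in $\mathbb H$. If $\mu$ is generating, has finite moments of all orders, and has no drift, then it does not have the meeting property.*

*Proof* Let $\xi$ have law $\mu$. It suffices to find $U:G\to(0,\infty]$ such that $U(e)=\infty$, $U(a^{-1})=U(a)$, $U\to0$ at infinity, and

$$\mathbb E\min\{1,U(a\xi)\}\le U(a)\quad\text{outside a finite set }B.\tag{2.4}$$

Indeed, choose $0<\delta\le1$ with $\delta\le U$ on $B$, and put $u=\min\{U,\delta\}$. Then $\mathbb Eu(a\xi)\le u(a)$ everywhere. Hence $v(a,b)=1-u(b^{-1}a)/\delta$ is a $0$-subsolution that is positive somewhere.

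First, let $G=\mathbb Z^d$ with $d\in\{3,4\}$. Choose linear coordinates in which $\xi$ has identity covariance, and put $U(a)=|a|^{-1/2}$. The event $|\xi|>|a|/2$ contributes less than any negative power of $|a|$. Taylor's formula therefore gives

$$\mathbb E\min\{1,U(a+\xi)\}-U(a)=-\tfrac14\big(d-\tfrac52\big)|a|^{-5/2}+O(|a|^{-7/2}),$$

and (2.4) follows.

Next, let $G\subset\mathbb H$. The vector $(\xi_1,\xi_2)$ is centered and nondegenerate. After an automorphism of $\mathbb H$, its covariance is twice the identity. The number $\kappa=\mathbb E\xi_3$ need not vanish. Put

$$X=\partial_x-2y\partial_t,\qquad Y=\partial_y+2x\partial_t,\qquad \mathcal L=X^2+Y^2+\kappa\partial_t.$$

Write $h=x^2+y^2$ and $h+it=\rho e^{i\theta}$ with $|\theta|\le\pi/2$. On functions of $(h,t)$ we have $X^2+Y^2=4h(\partial_h^2+\partial_t^2)+4\partial_h$. With $b=1+|\kappa|$, define

$$q(\theta)=\frac{\sinh b\theta}{\sinh(b\pi/2)},\qquad k(\theta)=\int_0^\theta\frac{q(\varphi)-\sin\varphi}{\cos\varphi}\,d\varphi,\qquad w=\log\rho+k(\theta).$$

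The integrand is odd and has removable singularities at $\pm\pi/2$. So $w$ is smooth on $\mathbb H\setminus\{e\}$ and invariant under inversion. From $q=\sin\theta+k'\cos\theta$ we obtain $\partial_tw=q/\rho$ and

$$(X^2+Y^2)w=\frac4\rho\big(k''\cos\theta+\cos\theta-k'\sin\theta\big)=\frac{4q'}\rho .$$

Thus $\mathcal Lw=(4q'+\kappa q)/\rho\ge c/\rho$ for some $c>0$. By homogeneity under $(x,y,t)\mapsto(rx,ry,r^2t)$, we also have $(Xw)^2+(Yw)^2\le C/\rho$. For small $\eta>0$, the function $U=e^{-\eta w}\asymp\rho^{-\eta}$ therefore satisfies

$$\mathcal LU=\eta U\big(-\mathcal Lw+\eta(Xw)^2+\eta(Yw)^2\big)\le-c'U/\rho .$$

Now expand $U$ to second order along $r\mapsto a\cdot(r\xi)$, $0\le r\le1$. This is an integral curve of $\xi_1X+\xi_2Y+\xi_3\partial_t$. We may discard the event $|\xi|>\rho(a)^{1/4}$, which contributes less than any negative power of $\rho(a)$. On its complement, $\rho\asymp\rho(a)$ along the curve when $\rho(a)$ is large. By homogeneity, each application of $X$ or $Y$ gains a factor $\rho^{-1/2}$, and each application of $\partial_t$ gains $\rho^{-1}$. Hence

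$$\mathbb E\min\{1,U(a\xi)\}-U(a)=\mathcal LU(a)+O\big(U(a)\rho(a)^{-3/2}\big),$$

which proves (2.4). □

**Lemma 2.6** *Let $\xi$ be a random vector in $\mathbb Z^3$ with finite moments of all orders, whose support spans $\mathbb R^3$. Let $\ell$ be a linear functional with $\mathbb E\ell(\xi)=1$. Suppose that $D:\mathbb Z^3\to\mathbb R$ is bounded and even, and that $D(x)\le\mathbb ED(x-\xi)$ whenever $\ell(x)\ge0$. Then $D$ attains its supremum.*

*Proof* Choose linear coordinates $x=(y,t)\in\mathbb R^2\times\mathbb R$ with $t=\ell(x)$, in which the $y$-component of $\xi$ is centered with identity covariance. Put $Q=|y|^4+t^4$, $L=\log\max\{3,Q\}$ and $W=\log L>0$. For large $|x|$,

$$W_t=\frac{4t^3}{QL},\qquad |W_{tt}|+|\nabla_yW_t|=O\Big(\frac{t^2}{QL}\Big),\qquad \Delta_yW=\frac{16|y|^2t^4}{Q^2L}-\frac{16|y|^6}{Q^2L^2}.$$

The third derivatives are $O(|x|^{-3})$, and $|y|^2t^2\le Q$. For $t\ge0$, Taylor's formula gives

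$$\begin{aligned}\mathbb EW(x-\xi)-W(x)&\le-\frac{4t^3-Ct^2}{QL}-\frac{8|y|^6}{Q^2L^2}+O(|x|^{-3})\\&\le-\frac{3t^3}{QL}-\frac{8|y|^6}{Q^2L^2}+O(|x|^{-3})\\&\le-\frac{c}{(|x|\log|x|)^2}+O(|x|^{-3}).\end{aligned}$$

This is negative outside a finite set $B$.

For $\eta>0$, the even function $D-\eta W$ has a maximum at a point $x$ with $t\ge0$. If $x\notin B$, then $(D-\eta W)(x)<\mathbb E(D-\eta W)(x-\xi)$, which is impossible. So $D-\eta W\le\max_BD$ everywhere. Now let $\eta\to0$. □

We need two known results. The first combines Gromov's theorem, in the form due to van den Dries-Wilkie, with the formula for the growth of nilpotent groups.

**Lemma 2.7** [1, 10, 13] *A finitely generated group either satisfies $V(r)\ge cr^5$ for some $c>0$, or has a normal subgroup of finite index isomorphic to $\mathbb Z^d$ with $0\le d\le4$ or to a lattice in $\mathbb H$. In the last two cases $V(r)\asymp r^d$ and $V(r)\asymp r^4$, respectively.*

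**Lemma 2.8** [21] *Let $0<\beta<1$. Suppose that bounded sequences in a Banach space satisfy $x_{n+1}=\beta x_n+(1-\beta)y_n$ and $\|y_{n+1}-y_n\|\le\|x_{n+1}-x_n\|+o(1)$. Then $\|x_n-y_n\|\to0$.*

## 3 Main results

**Theorem 3.1** *Assume (1.4). Let $\mu$ be a countably supported probability on $S$, and let $\varepsilon\ge0$.*

(i) *If $\mathcal S$ is a nonexpansive semigroup on $K$, $\operatorname{diam}K\le1$ and $\|x-T(\mu)x\|\le\varepsilon$, then*

$$\|T(a)x-T(b)x\|\le d_\varepsilon(a,b),\quad\forall a,b\in S.\tag{3.1}$$

(ii) *There are such $K$, $\mathcal S$ and $x$ for which $T(e)x=x$ and equality holds in (3.1) for all $a,b\in S$ simultaneously. If $S\cap S^{-1}=\{e\}$, one can take $T(e)=I$.*

*Consequently, $\mu$ is determining if and only if it has the meeting property.*

*Proof* For $t\in S$ we have

$$\|x-T(t)x\|\le\varepsilon+\sum_s\mu(s)\|T(s)x-T(t)x\|.\tag{3.2}$$

We prove (3.1) with $d_\varepsilon^{(n)}$ in place of $d_\varepsilon$, by induction on $n$. The case $n=0$ is the bound on the diameter. If $b=at$ with $t\in S$, then (3.2) and left invariance give

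$$\|T(a)x-T(b)x\|\le\|x-T(t)x\|\le\varepsilon+\sum_s\mu(s)d_\varepsilon^{(n)}(as,b).$$

The case $b\preceq a$ is symmetric. This proves (i).

For (ii), write $d=d_\varepsilon$. We first construct a metric space on which $S$ acts. Let $\mathcal C$ consist of the functions $G\to[0,1]$ that are 1-Lipschitz for $d$ and $\varepsilon$-subharmonic at every point of $S^{-1}$. It contains 0, and it is closed under suprema and under $g\mapsto(g-c)^+$ for $c\ge0$. For $f\in[0,1]^S$, put

$$\widehat f=\sup\{g\in\mathcal C:g\le f\text{ on }S\}\in\mathcal C.$$

These closure properties imply

$$\sup_G|\widehat f-\widehat h|\le\sup_S|f-h|.\tag{3.3}$$

Let $Y$ be the set of all $\widehat f$, with the supremum metric. A function $y\in\mathcal C$ belongs to $Y$ exactly when

$$g\in\mathcal C,\quad g\le y\text{ on }S\quad\Longrightarrow\quad g\le y\text{ on }G.\tag{3.4}$$

In particular, $y=\widehat{y|_S}$ for $y\in Y$. By (3.3), distances in $Y$ can be computed on $S$ alone.

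We claim that $Y$ is invariant under the isometries $(ty)(a)=y(t^{-1}a)$, $t\in S$. Let $y\in Y$. Since $t^{-1}S^{-1}\subset S^{-1}$, we have $ty\in\mathcal C$. Suppose that $g\in\mathcal C$ and $g\le ty$ on $S$, and put $h(a)=\max\{g(ta),y(a)\}$. Then $h=y$ on $t^{-1}S\supset S$.

Fix $a\in S^{-1}$. If $h(a)=y(a)$, then $h$ is $\varepsilon$-subharmonic at $a$ because $y$ is. Otherwise $ta\notin S$, so $ta\in S^{-1}$, and $h$ is $\varepsilon$-subharmonic at $a$ because $g$ is so at $ta$. Thus $h\in\mathcal C$, and (3.4) gives $h\le y$. Hence $g\le ty$ on $G$, which proves the claim.

Put $y_a=d(a,\cdot)$ for $a\in S$. By Lemma 2.1, $y_e\in\mathcal C$. It satisfies (3.4), since a 1-Lipschitz function vanishing at $e$ is at most $y_e$. Hence $y_a=ay_e\in Y$ and $\|y_a-y_b\|=d(a,b)$. For $y\in Y$ and $a\in S$,

$$\|y-y_a\|=\max\Big\{y(a),\ \sup_{b\in S}\big(d(a,b)-y(b)\big)\Big\}.$$

The right side is a supremum of functions of $a$ that are $\varepsilon$-subharmonic at $e$. Therefore

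$$\|y-y_e\|\le\varepsilon+\sum_s\mu(s)\|y-y_s\|,\quad\forall y\in Y.\tag{3.5}$$

We now embed $Y$ in a convex set. For a bounded function $\varphi$ on $Y$, put

$$\Lambda\varphi=\varphi(y_e)-\sum_s\mu(s)\varphi(y_s).$$

Let $\Phi$ be the set of 1-Lipschitz functions $\varphi:Y\to[0,1]$ with $|\Lambda\varphi|\le\varepsilon$. Define

$$K=[0,1]^\Phi\subset\ell^\infty(\Phi),\qquad j:Y\to K,\qquad j(y)=(\varphi(y))_{\varphi\in\Phi}.$$

Given $y,y'\in Y$, consider $\varphi_1=\|y-\cdot\|$ and $\varphi_2=1-\|y'-\cdot\|$. Both satisfy $\varphi_i(y')-\varphi_i(y)=\|y-y'\|$. By (3.5), $\Lambda\varphi_1\le\varepsilon$ and $\Lambda\varphi_2\ge-\varepsilon$. So some convex combination of $\varphi_1$ and $\varphi_2$ belongs to $\Phi$. It follows that $j$ is an isometry.

Finally, we extend the action to $K$. For each $b\in S$, extend the function $j(y)\mapsto y(b)$ to a 1-Lipschitz function $K\to[0,1]$. Composing the resulting map $K\to[0,1]^S$ with $f\mapsto\widehat f$ gives a nonexpansive map $r:K\to Y$ with $r\circ j=I$. Set

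$$T(t)z=j\big(t\,r(z)\big),\qquad x=j(y_e).$$

This is a nonexpansive semigroup with $T(a)x=j(y_a)$. Thus equality holds in (3.1), and

$$\|x-T(\mu)x\|=\sup_{\varphi\in\Phi}|\Lambda\varphi|\le\varepsilon .$$

If $S\cap S^{-1}=\{e\}$, replacing $T(e)$ by $I$ preserves the semigroup law. This proves (ii).

Take $\varepsilon=0$. If $d_0\equiv0$, then (i) and (3.2), after rescaling the norm, show that $\mu$ is determining. Otherwise $d_0(e,t)>0$ for some $t\in S$, and (ii) gives a counterexample. □

For example, let $S=\mathbb N$ and $\mu=(\delta_2+\delta_3)/2$. The numbers $D_k=d_\varepsilon(0,k)$ satisfy

$$D_1=\min\{1,\varepsilon+(D_1+D_2)/2\},\qquad D_2=\min\{1,\varepsilon+D_1/2\}.$$

Hence $D_1\le6\varepsilon$, with equality for $\varepsilon<1/6$. So 6 is the best constant in the inequality $\|x-Tx\|\le6\|x-\frac12(T^2x+T^3x)\|$.

The next theorem supplies counterexamples in a more restricted class.

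**Theorem 3.2** *Assume (1.4), with $G$ countable. Let $\chi:G\to\mathbb Z$ be a homomorphism such that $\chi\ge1$ on $\operatorname{supp}\mu$ and $\{\chi\ge0\}\subset S$. Then $G$ acts by bijective isometries on a weakly compact convex set $K\subset L^1[0,1]$ containing a point $z$ such that*

$$T(\mu)z=z\quad\text{and}\quad\|T(a)z-T(b)z\|\ge\tfrac12d_0(a,b),\quad\forall a,b\in G.$$

*Proof* Fix an integer $M\ge1$. Give $\Omega=[0,1]^G\times\mathbb Z/M\mathbb Z$ the product $\mathbb P$ of the uniform measures. The action

$$g(\omega,k)=\big((\omega_{g^{-1}a})_a,\,k-\chi(g)\big)$$

preserves $\mathbb P$. It also preserves the family $\mathcal D$ of Borel sets whose indicators are nonincreasing in each coordinate $\omega_a$.

For $A\in\mathcal D$, put $\pi A=\int_0^11_A\,d\omega_e$. The sections of such sets in the variable $\omega_e$ are initial intervals, so

$$\|\pi A-\pi B\|_1=\mathbb P(A\triangle B).$$

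The set $K_M=\pi(\mathcal D)$ consists of the classes of Borel functions $f:\Omega\to[0,1]$ that do not depend on $\omega_e$ and are nonincreasing in each $\omega_a$. Indeed, such an $f$ equals $\pi\{\omega_e\le f\}$. Thus $K_M$ is convex, and $T(g)\pi A=\pi(gA)$ defines an action of $G$ on it by bijective isometries.

Given $k$, let $l(a)\in\{1,\dots,M\}$ be congruent to $\chi(a)+k$ modulo $M$. Put

$$J_a=\{s\in\operatorname{supp}\mu:l(a)+\chi(s)\le M\}.$$

For $s\in J_a$ we have $l(as)>l(a)$. We may therefore define, by downward induction on $l(a)$,

$$p_a=\tfrac12+\sum_{s\in J_a}\mu(s)\big(\sigma_{as}-\tfrac12\big),\qquad\sigma_a=1_{\{\omega_a\le p_a\}}.$$

The sets $A_a=\{\sigma_a=1\}$ belong to $\mathcal D$ and satisfy $gA_a=A_{ga}$. Moreover, $p_a$ depends only on $k$ and on the $\omega_b$ with $\chi(b)>\chi(a)$. Hence $z_M=\pi A_e$ equals $p_e$, and $T(s)z_M=\sigma_s$ for $s\in\operatorname{supp}\mu$. It follows that

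$$\|z_M-T(\mu)z_M\|_1\le\sum_s\mu(s)\min\{1,\chi(s)/M\}\longrightarrow0\quad(M\to\infty).\tag{3.6}$$

Next, fix $k$ and let $c(a,b)$ be the expectation over $\omega$ of $(2\sigma_a-1)(2\sigma_b-1)$. If $a\ne b$ and $\chi(a)\le\chi(b)$, then neither $\sigma_b$ nor $p_a$ depends on $\omega_a$. Integration in $\omega_a$ gives

$$c(a,b)=\sum_{s\in J_a}\mu(s)c(as,b).$$

Here $a\preceq b$. Downward induction on $l(a)+l(b)$ and Lemma 2.1(i) now yield $c\le1-d_0$. Therefore

$$\|T(a)z_M-T(b)z_M\|_1=\mathbb P(\sigma_a\ne\sigma_b)\ge\tfrac12d_0(a,b).\tag{3.7}$$

Take the ultraproduct of these $L^1$ spaces along a free ultrafilter in $M$. As a Banach lattice, it is again an $L^1$ space [15]. The ultraproduct of the sets $K_M$ lies in an order interval, so its closure is weakly compact. The group $G$ acts on this convex set by bijective isometries. By (3.6) and (3.7), $z=(z_M)$ has the required properties.

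Let $K$ be the smallest closed convex invariant subset containing $z$. It is separable, and every separable subspace of an $L^1$ space embeds linearly and isometrically in $L^1[0,1]$. □

We now make the criterion explicit for a single mapping.

**Theorem 3.3** *Let $(\mu_k)_{k\ge1}$ be a probability with $\gcd\{k:\mu_k>0\}=1$. The following are equivalent:*

(a) *$F(\sum_k\mu_kT^k)=F(T)$ for every nonexpansive self-mapping $T$ of a bounded closed convex subset of a Banach space;*

(b) *the same holds for every bijective isometry of a weakly compact convex subset of $L^1[0,1]$;*

(c) $\displaystyle\int_{-\pi}^{\pi}\Big|1-\sum_k\mu_ke^{ik\theta}\Big|^{-2}d\theta=\infty$.

*Proof* Take $G=\mathbb Z$ and $S=\mathbb N=\{0,1,\dots\}$. In the notation of Lemma 2.2, $g(n)$ is the probability that the walk from 0 visits $n$, and

$$\sum_ng(n)\zeta^n=\Big(1-\sum_k\mu_k\zeta^k\Big)^{-1},\quad|\zeta|<1.$$

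This function has positive real part, so it belongs to the Hardy space $H^{1/2}$. By Smirnov's theorem, it belongs to $H^2$ exactly when its boundary values are square integrable (see [11]). Thus (c) is equivalent to $\sum_ng(n)^2=\infty$.

Clearly (a) implies (b). If (c) fails, then Lemma 2.2 and Theorem 3.2 show that (b) fails.

Assume (c). The common points of two independent walks from 0 form a renewal process whose expected number of points is $\sum_ng(n)^2=\infty$. A terminating renewal process has a geometrically distributed number of points. So there are infinitely many common points almost surely. Conditioning on the first step of one walk, we see that walks from 0 and from $s\in\operatorname{supp}\mu$ have a common point almost surely.

In the game only the smaller token moves. Neither token can therefore pass a common point before the two have met. Hence $d_0(0,s)=0$. By Lemma 2.1, $\{n:d_0(0,n)=0\}$ is a subgroup, so it equals $\mathbb Z$. Theorem 3.1 gives (a). □

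For groups we have the following classification.

**Theorem 3.4** *Let $S=G$ be a group. A finitely supported probability $\mu$ on $G$ is determining if and only if it is generating and one of the following holds:*

(a) *$G$ has a subgroup of finite index isomorphic to $\mathbb Z^d$ with $0\le d\le2$;*

(b) *$G$ has a subgroup of finite index isomorphic to $\mathbb Z^3$, and $\mu$ has a drift.*

*Moreover, a finitely generated group that carries any determining probability has polynomial growth of degree at most four.*

*Proof* By Theorem 3.1, we must decide when the meeting property holds. If the support generates a proper subgroup $H$, the indicator of $\{a^{-1}b\notin H\}$ is a nonzero $0$-subsolution. So we may assume that $\mu$ is generating. Lemmas 2.3 and 2.7 then give the last assertion.

Let $\mu$ be finitely supported. By Lemmas 2.3, 2.4 and 2.7, it remains to examine the return law $\nu$ on $N$. Here $N$ is $\mathbb Z^d$ with $d\le4$ or a lattice in $\mathbb H$, and $\nu$ has a drift exactly when $\mu$ does.

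If $N$ is $\mathbb Z^4$ or a lattice in $\mathbb H$, the meeting property fails. This follows from Lemma 2.3 when there is a drift, and from Lemma 2.5 when there is none. Lemma 2.5 also excludes $\mathbb Z^3$ without drift. Only (a) and (b) remain.

In these cases let $\xi$ have law $\nu$, and put $D(x)=d_0^\nu(0,x)$. Then $D$ is even and $D(x)\le\mathbb ED(x-\xi)$ for all $x\in\mathbb Z^d$. We claim that $D$ attains its supremum. In case (b) this is Lemma 2.6. In case (a), append to $\xi$ an independent uniform vector in $\{0,1\}^{3-d}$, and let $D$ be constant in the new coordinates. The enlarged vector has nonzero mean and spanning support, so Lemma 2.6 applies again.

The set of maximum points of $D$ is invariant under $x\mapsto-x$, and under $x\mapsto x-s$ for $s\in\operatorname{supp}\nu$. It is therefore all of $\mathbb Z^d$. Since $D(0)=0$, we conclude that $D\equiv0$. □

We return to the iteration (1.2).

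**Corollary 3.5** *Assume (1.4), and let $\mu$ be a countably supported probability on $S$. Let $0<\beta<1$, $0\le\alpha_n\le1-\beta$ and $\alpha_n\to0$. Then $\mu$ is determining if and only if the iteration (1.2) with $\mu_n=\mu$ satisfies (1.3) for every $K$, every nonexpansive semigroup on $K$, every contraction $f:K\to K$, and every $x_1\in K$.*

*Proof* Let $\mu$ be determining, and normalize so that $\operatorname{diam}K\le1$. Apply Lemma 2.8 with

$$y_n=T(\mu)x_n+\frac{\alpha_n}{1-\beta}\big(f(x_n)-T(\mu)x_n\big).$$

It gives $\varepsilon_n:=\|x_n-T(\mu)x_n\|\to0$. By (3.1), (3.2), Lemma 2.1(ii) and dominated convergence,

$$\|x_n-T(t)x_n\|\le\varepsilon_n+\sum_s\mu(s)d_{\varepsilon_n}(s,t)\to0.$$

Conversely, if $z\in F(T(\mu))\setminus F(\mathcal S)$, take $x_1=z$ and $f\equiv z$. □

**Corollary 3.6** *Let $\lambda_1,\dots,\lambda_m>0$ have sum 1. If $m\le3$, then*

$$F\Big(\sum_{i=1}^m\lambda_iA_i\Big)=\bigcap_{i=1}^mF(A_i)$$

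*for all commuting bijective isometries $A_1,\dots,A_m$ of a bounded closed convex subset of a Banach space. If $m\ge4$, the identity fails for some commuting bijective isometries of a weakly compact convex subset of $L^1[0,1]$.*

*Proof* Take $S=G=\mathbb Z^m$ and $\mu=\sum_i\lambda_i\delta_{e_i}$. Apply Theorems 3.1, 3.2 and 3.4, with $\chi$ the sum of the coordinates. □

**Corollary 3.7** *The conditions of Theorem 3.3 hold whenever $\gcd\{k:\mu_k>0\}=1$ and $\sum_k\sqrt k\,\mu_k<\infty$. For $0<\alpha<1$, the implication*

$$\sum_{k=0}^\infty(-1)^k\binom\alpha kT^kx=0\quad\Longrightarrow\quad Tx=x$$

*holds for all nonexpansive self-mappings of bounded closed convex subsets of Banach spaces if and only if $\alpha\ge1/2$.*

*Proof* The first assertion follows from $|1-e^{ik\theta}|\le\sqrt{2k|\theta|}$. For the second, take $\mu_k=(-1)^{k+1}\binom\alpha k>0$. The integrand in Theorem 3.3(c) is then $|1-e^{i\theta}|^{-2\alpha}$. □

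**Corollary 3.8** *Let $t_1,\dots,t_m>0$ generate the subgroup $\Gamma\subset\mathbb R$, and let $\mu$ have support $\{t_1,\dots,t_m\}$. Then $\mu$ is determining for $S=\Gamma\cap[0,\infty)$, with no continuity assumed, if and only if $\Gamma$ has rank at most three.*

*Proof* A $0$-subsolution for the group $\Gamma$ is also one for $S$. So Theorems 3.1 and 3.4 exclude rank four or more.

Suppose that the rank is at most three. The function $D(x)=d_0(0,x)$ satisfies $D(x)\le\sum_i\mu(t_i)D(x-t_i)$ for $x\ge0$. Append coordinates if necessary, as in the proof of Theorem 3.4. Lemma 2.6, with $\ell$ proportional to the inclusion $\Gamma\to\mathbb R$, shows that $d_0$ attains its supremum at some pair of points.

If $(a,b)$ is a maximizing pair and $a<b$, then so is $(a+t_i,b)$ for every $i$. Any two points of $\Gamma$ lead to a common endpoint by finite paths with steps $t_i$. Advancing the smaller point along its path at each stage, we reach a maximizing pair on the diagonal. Hence $d_0\equiv0$. □
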